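# Spatial-Temporal Moving Target Defense: Near-Optimal Strategies from Õ(n^{3/2}) Bilevel Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Markov Stackelberg game of Li, Shen and Zheng, a defender decides both where and when to migrate a system with $n$ configurations. Their value iteration algorithm solves $n$ bilevel optimization problems per iteration and, if the defender's cost is continuous, eventually reaches an $\epsilon$-optimal policy. Known general methods give bounds of $O(n/\epsilon)$ or $O(n^2\log(n/\epsilon))$ bilevel problems. We give a randomized algorithm that returns a certified $\epsilon$-optimal policy after $\tilde O(n^{3/2}\log(1/\epsilon))$ bilevel problems in expectation, with no continuity assumption. Its main ingredient is a shifted Gaussian perturbation that uses the nonnegativity of transition probabilities to test all actions of a state at once. We also prove that every algorithm that accesses the game through a bilevel solver needs $\Omega(n^{4/3})$ calls at inverse-polynomial accuracy.

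## 1 Introduction

Moving target defense (MTD) protects a system by changing its configuration before an attacker can exploit it. Migrations are costly and predictable migrations offer little protection, so the defender must optimize both their destinations and their timing.

Li, Shen and Zheng [1] model this problem as a Markov Stackelberg game (MSG). Their main theorem assumes that the defender's cost is continuous in her action. It states that an optimal stationary policy exists and that a value iteration (VI) algorithm eventually finds an $\epsilon$-optimal one.

Two difficulties remain. First, the cost can jump when the attacker changes his best response. Second, the theorem does not bound the work. Updating a single state requires solving a bilevel problem, which [1] does by mixed integer quadratic programming. We call one such update a *query*, and ask how many queries are needed.

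Two known approaches give bounds. Anchored value iteration converges at rate $O(1/k)$ [2], which corresponds to $O(n/\epsilon)$ queries. Cutting-plane methods [3, 4] need $O(n\log(n/\epsilon))$ violated Bellman inequalities. Finding one may require a query at every state, for a total of $O(n^2\log(n/\epsilon))$. We know of no published subquadratic bound with logarithmic dependence on $1/\epsilon$.

**Our contributions.** We compute a certified $\epsilon$-optimal policy with $\tilde O(n^{3/2}\log(1/\epsilon))$ queries, without assuming continuity (Theorem 1). Here $\tilde O$ hides powers of $\log n$ and $\log\log(1/\epsilon)$. This is the query cost of $\tilde O(\sqrt n\log(1/\epsilon))$ iterations of VI. Up to the hidden factors, it improves the cutting-plane bound by $\sqrt n$ at every accuracy, and the anchored bound whenever $\epsilon<n^{-1/2}$. We also prove a lower bound of $\Omega(n^{4/3})$ queries (Theorem 2). The optimal exponent therefore lies in $[4/3,3/2]$; we do not close this gap.

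## 2 Related Work

The MSG model extends a timing model with one attacker type [5], and its analysis follows Bather [6]. Later work on MTD has studied learning against unknown attackers [7]. Existence of optimal policies under lower semicontinuous costs is well understood [8], so the new part of Theorem 1 is its query bound.

Lee and Ryu [2] show that their rate is optimal among methods satisfying a span condition, when the number of iterations is smaller than $n$. Our lower bound has no span condition. In convex optimization, component queries can be saved when each component depends on few coordinates [9], or at the price of a polynomial dependence on $1/\epsilon$ [10]. In the MSG, each Bellman inequality can involve all coordinates.

We borrow several ideas. Space dilation is due to Shor [11], level sets of a cutting-plane model to [12], and reweighting of violated constraints to Clarkson [13]. Bubeck et al. [14] bound the movement of the Steiner point by the decrease in mean width, an idea recently used in first-order methods [15, 16]. Our Lemma 3 combines it with dilation. The cells of equal mass behind Lemma 2 come from [17], and Chen, Li and Yannakakis [18] use a related balancing of cones for contraction maps. Hidden chains in oracle lower bounds go back to Nemirovski [19].

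## 3 Model

This section recalls the game of [1].

### 3.1 System Configuration

The set of configurations is $S=\{1,\dots,n\}$ with $n\ge2$. Migrating from $i$ to $j$ costs $m_{ij}\ge0$. In state $i$ the defender chooses an action $u=(p,\tau)$. Here $p$ is the distribution of the next configuration, and the defending period $\tau$ lies in a compact set $\mathcal T\subset(0,\infty)$, such as an interval or a grid.

### 3.2 The Attacker

The attacker has one of finitely many types $l$, with prior $\pi_l$ and a finite attack set $A_l$. Attack $a$ compromises configuration $j$ after a random time $\xi_{a,j}\in[0,\infty]$. It then earns $R^l_{a,j}$ and causes a loss $C^l_{a,j}\ge0$ per unit time. Let $w_{a,j}(\tau)=\mathbb E(\tau-\xi_{a,j})^+$. Type $l$ chooses an attack $a^l$ maximizing $\sum_jp_jw_{a,j}(\tau)R^l_{a,j}$, and breaks ties in the defender's favor.

### 3.3 The Defender

The defender's single-period cost is
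$$c(i,u)=\sum_l\pi_l\sum_jp_jw_{a^l,j}(\tau)C^l_{a^l,j}+\sum_jp_jm_{ij}.$$
She minimizes the average cost $\liminf_{k\to\infty}\sum_{t<k}c(s_t,u_t)/\sum_{t<k}\tau_t$. A policy is *$\epsilon$-optimal* if this is within $\epsilon$ of the optimum from every initial state.

**Example.** Take two configurations and two instantaneous attacks, each effective against one configuration. Let both rewards be 1, and let the losses be 1 and 2. The attack loss jumps from $\tau/2$ to $\tau$ as $p$ crosses $(1/2,1/2)$, so the cost is not continuous.

## 4 Optimal Moving Target Defense

We first rewrite the defender's problem as a concave maximization. We then present the algorithm and its analysis.

### 4.1 Assumptions

**Assumption 1.** Every distribution $p$ on $S$ is available in every state.

This is the first assumption of [1]. We drop the second one, continuity. The cost is automatically bounded, and we choose units so that $0\le c\le1$ and $\min\mathcal T=1$. The accuracy $\epsilon\in(0,1]$ is measured in these units.

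The cost is also lower semicontinuous in $u$. Indeed, along a convergent sequence of actions we may pass to a subsequence with constant best responses. These remain best responses in the limit, because each $w_{a,j}$ is continuous, and tie-breaking can only lower the limiting loss.

### 4.2 Data Transformation

For $h\in\mathbb R^n$, define
$$f_{i,u}(h)=\frac{c(i,u)+p\cdot h-h_i}{\tau},\qquad \Gamma_i(h)=\min_uf_{i,u}(h),\qquad \Gamma(h)=\min_i\Gamma_i(h).$$
The minimum over $u$ is attained by lower semicontinuity. Let $\mathcal F_i$ be the family of the functions $f_{i,u}$.

A *query* $(i,h)$ returns a minimizing action and its cost, and hence a function $f\in\mathcal F_i$ with $f(h)=\Gamma_i(h)$. The VI operator $F$ of [1], obtained by Schweitzer's transformation with parameter $\gamma$, satisfies $F(V)(i)=V(i)+\Gamma_i(\gamma V)$. A query is therefore exactly a one-state update of VI. As in the analysis of [1], queries are answered exactly. When $\mathcal T$ is a grid, each takes $|\mathcal T|$ mixed integer programs.

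**Lemma 1.** *Let $\lambda^*=\sup_h\Gamma(h)$.*

1. *We have $\lambda^*\in[0,1]$, and some $h\in[0,1]^n$ satisfies $\Gamma_i(h)=\lambda^*$ for all $i$.*
2. *For every $h$, every policy has average cost at least $\Gamma(h)$, and a stationary policy $\mathbf u$ has average cost at most $\max_if_{i,u(i)}(h)$, almost surely.*

*Proof.* (1) Each $\Gamma_i$ is concave, 2-Lipschitz in $\ell_\infty$, invariant under adding constants, and nondecreasing in $h_j$ for $j\ne i$. We have $\Gamma(0)\ge0$, and the action $p=e_i$ gives $\Gamma\le1$. If $\Gamma(h)\ge0$, the actions $p=e_j$ give $h_i-h_j\le1$ for all $i,j$. So the supremum is attained, and every maximizer can be shifted into $[0,1]^n$.

Some state $s$ has $\Gamma_s=\lambda^*$ at every maximizer, since otherwise an average of $n$ maximizers would have $\Gamma>\lambda^*$. Among maximizers with $h_s=0$, choose one with the largest $\sum_jh_j$. If $\Gamma_i(h)>\lambda^*$ for some $i\neq s$, we could increase $h_i$ slightly, a contradiction.

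(2) We have $c(s_t,u_t)=\tau_tf_{s_t,u_t}(h)+h_{s_t}-p_t\cdot h$. Summed over $t<k$, the last two terms give a bounded quantity plus a martingale with bounded increments. This is $o(k)$ almost surely, while $\sum_{t<k}\tau_t\ge k$. ∎

Thus $\lambda^*$ is the optimal cost, and the minimizing actions at the vector in part (1) form an optimal stationary policy.

### 4.3 Balanced Cutting-Plane Algorithm

#### 4.3.1 Additional Notations

**The model.** The algorithm stores finitely many affine functions at each state. Initially state $i$ stores $1+h_j-h_i$ for every $j$, which overestimates the function of the action $(e_j,1)$. All later functions are returned by queries. Define $\hat\Gamma_i,\hat\Gamma,\hat\lambda$ from the stored functions. Then $\hat\Gamma\ge\Gamma$ and $\hat\lambda\ge\lambda^*$.

The proof of Lemma 1(1) applies to the model. By trying every $s$, it yields a vector $\hat h\in[0,1]^n$ with $\hat\Gamma_i(\hat h)=\hat\lambda$ for all $i$, using $n+1$ linear programs. The stored actions that are minimal at $\hat h$ form the *model policy*. By Lemma 1(2), its true average cost is at most $\hat\lambda$.

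**Norms and centers.** For a positive definite matrix $G$ and an affine function $f$, let
$$\|x\|_G=(x^\top Gx)^{1/2},\qquad \sigma_G(f)=\|\nabla f\|_{G^{-1}}.$$
For a nonempty polytope $K$ and $g\sim\mathcal N(0,G)$, the Gaussian width and the Steiner point are
$$w(K,G)=\mathbb E\max_{h\in K}g\cdot h,\qquad s(K,G)=\mathbb E\operatorname*{arg\,max}_{h\in K}g\cdot h.$$
The width is translation invariant and monotone in $K$. Comparing $K$ with a segment gives $\operatorname{diam}_GK\le\sqrt{2\pi}\,w(K,G)$.

**Balanced vectors.** For $v\in\mathbb R^n$, define the cells
$$\mathcal C_i(v)=\{\zeta:\ v_i+\zeta_i\le v_j+\zeta_j\text{ for all }j\}.$$
We call $v$ *$G$-balanced* if every cell has probability at least $1/(2n)$ under $\mathcal N(0,G^{-1})$. An *estimate* $(x,v)$ for $(K,G)$ is *accurate* if $\|x-s(K,G)\|_G\le1$ and $v$ is $G$-balanced. Lemma 7 computes estimates without queries.

**Parameters.** Set
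$$r=\lceil\sqrt{2\ln n}\,\rceil+5,\quad \alpha=1+\frac1{4r^2},\quad N=80nr^2,\quad W=200nr,\quad D=1005nr,$$
$$\Lambda=2\sqrt{\ln(64n)},\qquad J=\lceil72\ln(D/\epsilon)\rceil,$$
$$H=2\lceil22\sqrt{\Lambda N}\,\rceil,\qquad B=\lceil32(n+N)\ln(4n(N+1)J)\rceil.$$
These satisfy $De^{-r^2/2}\le1/2$ and $N\ge100\Lambda$.

#### 4.3.2 The Algorithm

The algorithm maintains the upper bound $\hat\lambda$, a presumed lower bound $\underline\lambda$, and a vector $z$ that is meant to witness $\underline\lambda$. Each phase fixes a level $\theta$ between the two bounds. Within a phase, $K$ denotes $\{h\in[0,1]^n:\hat\Gamma(h)\ge\theta\}$ for the current model.

> **Algorithm 1**
>
> Initialize the model, and set $G=I$, $z=0$, $\underline\lambda=-1$, $\omega=1$. While $\hat\lambda-\underline\lambda>\epsilon$ and fewer than $J$ phases have been run, run the following phase.
>
> 1. Set $\Delta=\hat\lambda-\underline\lambda$, $\theta=\underline\lambda+\Delta/2$, $G_0=G$, and $k_i=0$ for all $i$. Form the pair $(K,G)$ and compute an estimate $(x,v)$.
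> 2. For $t=1,\dots,HB$:
>    - Record $(x_t,v_t)=(x,v)$. Draw $i$ with probability proportional to $1+k_i$, and draw $\zeta\sim\mathcal N(0,G^{-1})$.
>    - Let $y$ be $x$ or $x+(v+\zeta)/\Lambda$, each with probability $1/2$. Query $(i,y)$ to obtain $f$.
>    - If $f(x)\ge\theta+\sigma_G(f)$, go to the next $t$. Otherwise a *cut* occurs: store $f$ and increase $k_i$ by one.
>    - If now $\hat\lambda<\theta+\Delta/4$, the phase is *dropped*; go to step 3.
>    - Set $a=\nabla f/\sigma_G(f)$ and $G\leftarrow G+(\alpha^2-1)aa^\top$. Form the new pair $(K,G)$ and compute a new estimate $(x,v)$.
>    - If $\sum_ik_i=N$, the phase is *full*; go to step 3.
> 3. If the phase is dropped or full, set $\omega\leftarrow6\omega$. Otherwise it is *complete*. Split its steps into $H$ consecutive blocks of length $B$, and select the $H/2$ blocks whose points $x_t$ have the smallest $G_0$-diameter. Let $\bar x$ be the mean of $x_t+v_t/\Lambda$ over the selected blocks, and set
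> $$z\leftarrow\frac{\omega z+\bar x}{\omega+1},\qquad \underline\lambda\leftarrow\frac{\omega\underline\lambda+\theta}{\omega+1},\qquad \omega\leftarrow\frac{\omega+1}4.$$
> 4. Set $G\leftarrow G/36$.
>
> Finally, query every state at $z$. If $\hat\lambda-\Gamma(z)\le\epsilon$, return the model policy and the certificate $z$. Otherwise start a new run.

A cut with $\sigma_G(f)=0$ is a constant function below $\theta$, so it drops the phase. Hence $a$ is always well defined.

#### 4.3.3 Theoretical Analysis

**Theorem 1.** *Under Assumption 1 alone:*

1. *The game has an optimal stationary policy.*
2. *Every policy returned by Algorithm 1 is $\epsilon$-optimal, and the expected number of queries is*
$$O\!\left(n^{3/2}(\log n)^{7/4}\,\log\frac n\epsilon\;\log\Big(n\log\frac n\epsilon\Big)\right).$$
*The remaining work consists of explicit linear programs, real arithmetic and Gaussian sampling, of expected total size polynomial in $n$ and $\log(1/\epsilon)$.*

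Part (1) was shown in Section 4.2. For part (2), Lemma 2 lets one query test all actions of a state with a margin of $\sigma_G/\Lambda$. Lemmas 3 and 4 show that the center moves only $\tilde O(n)$ in a phase. Lemma 5 shows that each state lacks the margin during less than a $1/H$ fraction of the steps. In a selected block its violation is then $\tilde O(1+n/H)\sigma_{G_0}$, so the margin pays for the violations once $H^2$ exceeds about $n$ (Lemma 6).

A random perturbation in the unit ball of $\|\cdot\|_G$ would test a margin of only $\sigma_G/\sqrt n$. The first lemma removes this loss.

**Lemma 2.** *Let $v$ be $G$-balanced, let $\zeta\sim\mathcal N(0,G^{-1})$, and fix $i$. With probability at least $31/32$,*
$$\nabla f\cdot(v+\zeta)\ge-\Lambda\sigma_G(f)\quad\text{for all }f\in\mathcal F_i.\tag{1}$$
*Moreover, $\nabla f\cdot v\ge-\Lambda\sigma_G(f)$ for all $f\in\mathcal F_i$.*

*Proof.* Maurey's inequality [20] states that $\mathbb E\,e^{\operatorname{dist}(g,\mathcal C)^2/4}\le1/\Pr(g\in\mathcal C)$ for a standard Gaussian vector $g$ and a closed set $\mathcal C$. Apply it to $g=G^{1/2}\zeta$. Except with probability $2ne^{-\Lambda^2/4}=1/32$, there is $\zeta'\in\mathcal C_i(v)$ with $\|\zeta-\zeta'\|_G\le\Lambda$.

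Coordinate $i$ of $v+\zeta'$ is the smallest, and $\nabla f=(p-e_i)/\tau$ for a distribution $p$. Hence $\nabla f\cdot(v+\zeta')\ge0$, and (1) follows by Cauchy–Schwarz. For the last claim, the event (1) intersects the event $\nabla f\cdot\zeta\le0$, which has probability at least $1/2$. ∎

**Lemma 3.** *Let $\operatorname{diam}_GK\le D-2$, $\|a\|_{G^{-1}}=1$, and $G'=G+(\alpha^2-1)aa^\top$. Let $K'\subseteq K$ be a nonempty polytope on which $a\cdot(h-s(K,G))\ge-2$. Then*
$$\|s(K',G')-s(K,G)\|_G\le2r\big(w(K,G)-w(K',G')\big)+5.$$

*Proof.* After an affine change of coordinates, $G=I$, $a=e_1$ and $s(K,I)=2e_1$. Then $0\le h_1\le D$ on $K'$. Write $d$ for the left side and $w,w'$ for the two widths, and let $g$ be standard Gaussian.

We first show that every nonnegative $D$-Lipschitz function $\Psi$ satisfies
$$\|\mathbb E[\Psi(g)g]\|\le r\,\mathbb E\Psi(g)+1/2.\tag{2}$$
Fix a unit vector $e$. Let $Z=e\cdot g$, and write $Z=Z_1+Z_2$, where $Z_1$ is $Z$ clipped to $[-r,r]$. Then $\mathbb E[\Psi Z_1]\le r\,\mathbb E\Psi$. Since $Z_2$ has mean zero and is independent of $g-Ze$,
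$$\mathbb E[\Psi Z_2]=\mathbb E\big[(\Psi(g)-\Psi(g-Ze))Z_2\big]\le D\,\mathbb E[ZZ_2]=D\Pr(|Z|>r)\le1/2.$$
The last equality is Gaussian integration by parts. This proves (2).

Let $\chi,\chi'$ be the support functions of $K,K'$. With an independent standard normal $Z$, define
$$\Psi_1=\chi-\chi',\qquad \Psi_2(g)=\mathbb E_Z\,\chi'\big(g+\sqrt{\alpha^2-1}\,Ze_1\big)-\chi'(g).$$
Both are nonnegative, the second by Jensen's inequality. Both are $D$-Lipschitz, because their gradients are differences of points of $K$. Integration by parts gives
$$\mathbb E[\Psi_1g]=s(K,I)-s(K',I),\qquad \mathbb E[\Psi_2g]=s(K',G')-s(K',I).$$
Put $\beta=\mathbb E\Psi_2=w'-w(K',I)$, so that $\mathbb E\Psi_1=w-w'+\beta$. By (2),
$$d\le r(w-w'+2\beta)+1.\tag{3}$$

To bound $\beta$, let $\tilde g=g+(\alpha-1)g_1e_1\sim\mathcal N(0,G')$, and let $X$ maximize $\tilde g\cdot h$ over $K'$. Then
$$\chi'(\tilde g)-\chi'(g)\le(\alpha-1)g_1X_1\le\frac{rX_1+D(g_1-r)^+}{4r^2}.$$
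We have $\mathbb EX_1\le2+d$ and $D\,\mathbb E(g_1-r)^+\le1/2$. Hence $\beta\le(3+d)/(4r)$, and substituting into (3) proves the lemma. ∎

**Lemma 4.** *As long as all earlier estimates in a run are accurate:*

1. *Every pair $(K,G)$ formed has $\operatorname{diam}_GK\le D-2$.*
2. *In each phase the Steiner points move a total $G_0$-distance of at most $10N$.*
3. *Fewer than $J$ phases are run.*

*Proof.* We show by induction that each phase starts with width at most $W$. The first phase starts with width at most $n$.

After a cut, each $h$ in the new polytope has $f(h)\ge\theta>f(x)-\sigma_G(f)$. So $a\cdot(h-x)\ge-1$, and by accuracy $a\cdot(h-s(K,G))\ge-2$. By Lemma 3, the width grows by at most $5/(2r)$. Inductively it stays at most $W+5N/(2r)=2W$, and $2W\sqrt{2\pi}\le D-2$. This gives (1). Since $G\succeq G_0$ throughout the phase, summing Lemma 3 bounds the movement by $2rW+5N=10N$. This gives (2).

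Let $(K,G)$ be the last pair formed in the phase, and let $\hat\Gamma$ and $\hat h$ belong to the model that defines it. Then $\hat\Gamma(\hat h)\ge\theta+\Delta/4$. Every point $h$ in the first polytope of the next phase has $\hat\Gamma(h)\ge\theta-\Delta/2$, because the model only decreases and $\underline\lambda$ only increases. By concavity, $(2\hat h+h)/3\in K$. So the next polytope lies in a translate of $3K$, and its width under $G/36$ is at most $3\cdot2W/6=W$. This completes the induction.

For (3), note that each polytope formed contains the cube $\hat h+\frac\epsilon8([0,1]^n-\hat h)$, since $\hat\Gamma$ is 2-Lipschitz and $\Delta>\epsilon$. So $\sqrt{G_{jj}}\le8D/\epsilon$, and Hadamard's inequality gives
$$\ln\det G\le2n\ln(8D/\epsilon).\tag{4}$$
Let $J_1$ count the phases that are dropped, or complete with $\omega\le1$. Let $J_2$ count the full phases, and $J_3$ the complete phases with $\omega>1$.

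The gap $\Delta$ starts at most 2 and never increases. Each phase counted by $J_1$ multiplies it by at most $3/4$, so $J_1\le1+3.5\ln(2/\epsilon)$.

We always have $\omega\ge1/3$. Complete phases therefore never increase $\omega$, and those counted by $J_3$ at least halve it. Thus $2^{J_3}\le3\cdot6^{J_1+J_2}$, which gives $J_3\le2+3(J_1+J_2)$. The number of phases is at most $4J_1+4J_2+2$.

A full phase increases $\ln\det G$ by $2N\ln\alpha\ge20n$, and step 4 decreases it by less than $4n$. Applying (4) to the last pair of the last full phase,
$$20J_2\le4(4J_1+4J_2+2)+2\ln(8D/\epsilon).$$
The number of phases is thus at most $20J_1+10+2\ln(8D/\epsilon)<J$. ∎

Let $G_t$ be the matrix at the beginning of step $t$ of a phase. State $i$ is *safe* at step $t$ if every $f\in\mathcal F_i$ satisfies
$$f(x_t)\ge\theta\qquad\text{and}\qquad f(x_t+v_t/\Lambda)\ge\theta+\sigma_{G_t}(f)/\Lambda.\tag{5}$$

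**Lemma 5.** *With probability at least $3/4$, in every phase of a run, every state is unsafe at fewer than $B$ of the steps that precede the first inaccurate estimate.*

*Proof.* Suppose $i$ is unsafe at such a step and is drawn. We claim that a cut occurs with probability at least $1/16$. If the first inequality in (5) fails for some $f$, the choice $y=x_t$ always gives a cut.

Otherwise the second inequality fails for some $f$. Consider $y=x_t+(v_t+\zeta)/\Lambda$. With probability at least $5/32$ we have $\nabla f\cdot\zeta\le-\sigma_{G_t}(f)$, and then $f(y)<\theta$. With probability at least $4/32$, (1) holds as well. The returned function $f'$ then satisfies
$$f'(x_t)-\sigma_{G_t}(f')\le f'(y)\le f(y)<\theta,$$
so it is a cut. This proves the claim.

At an unsafe step, $k_i$ therefore increases with probability at least $(1+k_i)/(16(n+N))$. An increase reduces $1/(1+k_i)$ by the fraction $1/(2+k_i)$. So the conditional mean of $1/(1+k_i)$ is multiplied by at most $1-1/(32(n+N))$.

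Let $U_i$ count these unsafe steps within the phase. Then $e^{U_i/(32(n+N))}/(1+k_i)$ is a supermartingale starting at 1. Since $k_i\le N$,
$$\Pr(U_i\ge B)\le(N+1)e^{-B/(32(n+N))}\le\frac1{4nJ}.$$
A union bound over states and phases finishes the proof. ∎

**Lemma 6.** *If all estimates in a run are accurate and the event of Lemma 5 holds, then $\Gamma(z)\ge\underline\lambda$ at the end of the run.*

*Proof.* Let $\eta=1/(24\Lambda)$. We show that between phases
$$\omega\big(f(z)-\underline\lambda\big)\ge\eta\,\sigma_G(f)\qquad\text{for all }i\text{ and all }f\in\mathcal F_i.\tag{6}$$
This holds initially, because $f(0)\ge0$ and $\sigma_I(f)\le\sqrt2$.

Fix $f\in\mathcal F_i$ and a phase. Let $\sigma_0\ge\sigma_1$ be the values of $\sigma_G(f)$ at the start of the phase and just before step 4. After step 4 the value is $6\sigma_1$. In a dropped or full phase $\omega$ is multiplied by 6, so (6) is preserved.

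Now let the phase be complete. By Lemma 4(2), in at least half of the blocks the Steiner points move at most $20N/H$. Each selected block therefore has $G_0$-diameter at most $b=2+20N/H$.

At a step where $i$ is safe, $f(x_t+v_t/\Lambda)\ge\theta+\sigma_1/\Lambda$. Consider an unsafe step $t$ in a selected block. That block also contains a safe step, so $f(x_t)\ge\theta-b\sigma_0$. The last claim of Lemma 2 gives
$$f(x_t+v_t/\Lambda)\ge\theta-(b+1)\sigma_0\ge\theta+\sigma_1/\Lambda-(b+2)\sigma_0.$$
Less than a $2/H$ fraction of the selected steps are unsafe, and
$$\frac{2(b+2)}H=\frac8H+\frac{40N}{H^2}\le\eta.$$
Averaging yields $f(\bar x)-\theta\ge\sigma_1/\Lambda-\eta\sigma_0$. Adding (6), the updated $z$ and $\underline\lambda$ satisfy
$$(\omega+1)\big(f(z)-\underline\lambda\big)\ge\sigma_1/\Lambda=4\eta\cdot6\sigma_1.$$
This is (6) with the new weight $(\omega+1)/4$. ∎

**Lemma 7.** *If $\operatorname{diam}_GK\le D$, an estimate that is accurate with probability at least $1-\rho$ can be computed by sampling and linear programs of total size polynomial in $n$, $1/\rho$ and the number of constraints of $K$.*

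*Proof.* Let $x$ be the mean of $\lceil2D^2/\rho\rceil$ independent samples of $\operatorname{arg\,max}_{h\in K}g\cdot h$. By Chebyshev's inequality, $\|x-s(K,G)\|_G>1$ with probability at most $\rho/2$.

Next draw $\zeta^1,\dots,\zeta^{nk}$ from $\mathcal N(0,G^{-1})$, and let $v$ maximize
$$\sum_{t=1}^{nk}\min_j(v_j+\zeta^t_j)-k\sum_jv_j.$$
This is a linear program, and it is bounded because a minimum is at most a mean. Each cell $\mathcal C_i(v)$ contains at least $k$ samples, since otherwise decreasing $v_i$ would improve the objective.

The Vapnik–Chervonenkis inequality [21] says that for $q\ge2/\delta^2$ samples, some set in a class has empirical error above $\delta$ with probability at most $4\Pi(2q)e^{-q\delta^2/8}$, where $\Pi$ is the growth function. For fixed $i$, the cells are orthants in the coordinates $(\zeta_i-\zeta_j)_j$, so $\Pi(2q)\le(2q+1)^n$. Take $q=nk$ and $\delta=1/(2n)$. Then $v$ fails to be balanced with probability at most $4n(2nk+1)^ne^{-k/(32n)}$. This is at most $\rho/2$ for a polynomially large $k$. ∎

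*Proof of Theorem 1(2).* A returned policy has average cost at most $\hat\lambda\le\Gamma(z)+\epsilon\le\lambda^*+\epsilon$.

A run computes at most $J(N+1)$ estimates. Use Lemma 7 with $\rho=1/(4J(N+1))$. By Lemma 4(1), its hypothesis holds up to and including the first inaccurate estimate. So all estimates are accurate with probability at least $3/4$. With probability at least $1/2$, the event of Lemma 5 holds as well.

In that case Lemma 4(3) shows that the loop ends with $\hat\lambda-\underline\lambda\le\epsilon$, and Lemma 6 shows that the final test succeeds. The expected number of runs is thus at most two. Each run makes at most $JHB+n$ queries, which is the stated bound. ∎

The algorithm uses the attacker's model only through queries. The bound therefore holds for every finite-state semi-Markov decision process whose normalized costs lie in $[0,1]$, whose one-state minima are attained, and in which all deterministic moves are available.

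## 5 A Lower Bound

We now show that a nearly linear number of queries is impossible. In this section the algorithm knows the migration costs, but learns about the attacker only through queries.

**Theorem 2.** *For infinitely many $n$, there is a family of games, each with an exact bilevel solver, having one attacker type, $R=C$, zero attacking times and $\mathcal T=\{1\}$, with the following property. Every randomized algorithm that returns an $n^{-4}$-optimal stationary policy with probability at least $2/3$ on each game makes $\Omega(n^{4/3})$ queries in expectation on one of them.*

### 5.1 A Hidden Permutation

Let $T\ge100$ and $m=1600T^3$. Fix $o\in[m]$ and a set $E\subset[m]\setminus\{o\}$ of size $m/T$. Let $\phi$ be a uniformly random permutation of $[m]$. A *probe* $(i,X)$ with $|X|=m/T$ reveals the arc $i\to\phi(i)$ if $\phi(i)\in X$, and reports failure otherwise.

**Lemma 8.** *Let $\kappa=1/1000$. An algorithm making at most $\kappa mT$ probes reveals a path from $E$ to $o$ with probability at most $0.4$.*

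*Proof.* View $\phi$ as a matching of rows to columns. A probe is a sequence of tests "$\phi(i)=j$?" that ends at the first success. We skip repeated tests and tests in revealed rows or columns. There are at most $\kappa m^2$ tests.

After each probe, a helper reveals, one at a time, the partner of each unrevealed row or column with at least $m/8$ failed tests. We stop when a path from $E$ to $o$ is revealed, when the cycle through $o$ is revealed, or when $m/4$ arcs are revealed.

Before stopping, each unrevealed arc $i\to j$ has conditional probability at most $4/m$. Indeed, every unrevealed row and column has at most $m/4$ failed tests. In a consistent permutation containing $i\to j$, we can therefore exchange the targets of $i$ and any of at least $m/4-1$ other rows while remaining consistent. All the resulting permutations are distinct.

The helper reveals at most $8\kappa m$ rows and $8\kappa m$ columns, and at most $4\kappa m$ tests succeed in expectation. The expected number of revealed arcs is thus at most $20\kappa m$. The third stopping rule applies with probability at most $80\kappa$.

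The *head* is the first vertex of the maximal revealed path ending at $o$. Let $a_1,a_2,a_3$ be the expected numbers of head changes caused by tests, row reveals and column reveals, respectively. A probe tests the head's column at most once, so $a_1\le4\kappa T$. Also $a_2\le32\kappa$.

Call a column *heavy* if it has at least $m/16$ failed tests; there are at most $16\kappa m$ of them. A head that is not heavy on arrival needs $m/16$ further probes before the helper reveals its column. A column reveal produces a heavy new head with probability at most $64\kappa\le1/2$, since distinct predecessors give distinct new heads. Hence
$$a_3\le16\kappa T+a_1+a_2+a_3/2,\qquad\text{so}\qquad a_1+a_2+a_3\le45\kappa T.$$

Call an unrevealed row *live* if it lies in $E$ or is reachable from $E$ by revealed arcs. At most $m/T$ rows are live at a time, and each revealed arc creates at most one new live row. The expected number of pairs (live row, head) that ever occur is therefore at most $(m/T)(45\kappa T+1)+20\kappa m$.

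A path from $E$ to $o$ can be completed only by such a pair. The pair is decided the first time it is tested or its row or column is revealed, and it is then an arc with probability at most $4/m$. Including the third stopping rule, the success probability is at most $340\kappa+4/T<0.4$. ∎

### 5.2 Proof of Theorem 2

**The game.** Let $\delta=1/(20T)$. The configurations are $[m]$ and two *resets* $\star_0,\star_1$, so $n=m+2$. Configuration $i\in[m]$ has label $i$, and both resets have label 0. A *move* is a pair $(q,c)$ of a distribution on $[m]$ and a price. The moves of each label are as follows.

- Every label has $(e_j,2)$ for each $j\in[m]$.
- Label 0 has $(e_j,\delta)$ for each $j\in E$.
- Label $o$ has $(e_o,0)$.
- Every other label $k$ has the hidden move $(e_{\phi(k)},\delta)$, and the decoys $(\operatorname{unif}(X),\delta)$ for all $X$ of size $m/T$.

A move $(q,c)$ of label $k$ is given the loss $c+2k^2$ and the distribution
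$$(1-\delta)q+\delta\tfrac km\,e_{\star_1}+\delta\big(1-\tfrac km\big)e_{\star_0}.$$
Let $Y=4m^2/\delta+2$. Define $\psi(p)$ as the minimum, over mixtures of moves, of the mixture's loss plus $Y$ times the total variation distance from its distribution to $p$.

The function $\psi$ is convex, polyhedral, $Y$-Lipschitz in total variation, and bounded by $O(Y)$. On the simplex it is therefore the maximum of finitely many linear forms with coefficients $O(Y)$. Take these forms as the attacks, with $R=C$. Adding a common constant $O(Y)$ makes them nonnegative and only shifts all costs, so we ignore it.

From a configuration with label $i$, migration to $\star_1$ costs $Y+2i^2-4im/\delta$, and every other migration costs $Y+2i^2$. At label $i$, the loss and migration cost of a move of label $k$ then add up to $Y+c+2(k-i)^2$.

**Three probes simulate a query.** A query minimizes $\psi(p)+y\cdot p$ for a known vector $y$. Let $\tilde y_j=\min(y_j,\min y+Y)$. It suffices to find the best move for $\tilde y$, and then transfer its mass on the truncated coordinates to a minimizer of $y$.

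The best value within label $k$ is $2k^2$, plus a known affine function of $k$, plus a term in $[0,2]$. The last bound holds because every label has the moves $(e_j,2)$. Only the label minimizing the quadratic part and its two neighbors can therefore be optimal.

For each of these labels that has a hidden move, probe the set $X$ of the $m/T$ smallest coordinates of $\tilde y$ in $[m]$. If the probe fails, the hidden move is no better than the decoy on $X$. With a fixed tie-breaking rule, this defines an exact solver.

**The optimal values.** Let $V\in[0,1]^{\{0,\dots,m\}}$ solve the discounted equations
$$V_k=\min\{c+(1-\delta)\,q\cdot V:\ (q,c)\text{ a move of label }k\}.$$
For $i\in[m]$, let $d(i)\le\infty$ be the number of $\phi$-steps from $i$ to $o$. Let $\bar g$ be the largest mean of $1-V$ over a subset of $[m]$ of size $m/T$. Unrolling the equations gives
$$1-V_i=\max\{(1-\delta)^{d(i)},\,(1-\delta)\bar g\}.$$
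Since $\sum_i(1-\delta)^{d(i)}\le1/\delta$, we get $\bar g\le T/(\delta m)+(1-\delta)\bar g$, and so $\bar g\le1/4$.

Let $j^*$ minimize $d$ over $E$. Following $\phi$ backward from $o$ shows that $d(j^*)\le5T$ with probability at least $1-e^{-5}-1/(|E|+1)>0.99$. Assume this event. Then $1-V_{j^*}\ge3/4$, and $V_j\ge V_{j^*}+3\delta/4$ for every other $j\in E$.

**A good policy identifies $j^*$.** Let $h$ give each configuration the value $V$ of its label. Call $f_{i,u}(h)-Y-\delta V_0$ the *slack* of an action. Computed with its assigned loss, a move of label $k$ used at label $i$ has slack
$$2(k-i)^2+c+(1-\delta)\,q\cdot V-V_i\ge0,$$
with equality for some move. At a reset, every move except the label-0 move $(e_{j^*},\delta)$ has slack at least $\delta/2$.

The entries of $(m_{ij}+h_j)_j$ differ by at most $Y-1$. The slack of an arbitrary $p$ is therefore at least the mean slack of the mixture defining $\psi(p)$, plus its total variation distance from that mixture. In particular, $\lambda^*=Y+\delta V_0$ by Lemma 1.

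Consider an $\epsilon_0$-optimal stationary policy with $\epsilon_0=\delta^2/20$, and the stationary distribution of one of its recurrent classes. The mean slack is at most $\epsilon_0$. Every mixture puts mass $\delta$ on the resets, so the resets have stationary mass at least $\delta-\epsilon_0\ge\delta/2$. One of them therefore has slack at most $2\epsilon_0/\delta$. Its transition probability to $j^*$ is at least
$$(1-\delta)(1-4\epsilon_0/\delta^2)-2\epsilon_0/\delta>1/2.$$
The policy thus yields at most two candidates, one of which is $j^*$. Following $\phi$ for $5T$ steps from each candidate takes at most $10T^2$ probes and reveals a path from $E$ to $o$.

**Counting queries.** All costs are $O(T^7)$. After normalization, $\epsilon_0$ becomes $\Omega(T^{-9})=\Omega(n^{-3})$, which exceeds $n^{-4}$ for large $T$.

Suppose the algorithm makes at most $Q$ queries in expectation on every game, and stop it after $10Q$ queries. With $30Q+10T^2$ probes, we reveal a path with probability at least $2/3-0.1-0.01>0.4$. By Lemma 8, $30Q+10T^2>\kappa mT$. Hence $Q=\Omega(T^4)=\Omega(n^{4/3})$. ∎

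## 6 Conclusions

A certified $\epsilon$-optimal spatial-temporal defense can be computed from $\tilde O(n^{3/2}\log(1/\epsilon))$ bilevel problems, even when the defender's cost is discontinuous. No method that accesses the game only through a bilevel solver can reduce the exponent below $4/3$.

Two questions remain. The first is the exact exponent between $4/3$ and $3/2$. The second is practical: our constants are large and the guarantee is asymptotic, so it remains to be seen whether balanced perturbations save solver calls on systems of realistic size.
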